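\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.4cm]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{ej}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\grob}{\mathcal{G}}
\DeclareMathOperator{\conv}{conv}

\title[Multiobjective optimization from a universal test set]{Approximate multiobjective integer linear optimization from a given universal test set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper studies what a test set that does not depend on the costs can do for a bounded multiobjective integer linear program. The test set, of cardinality $N$, is part of the input. Suppose that the Graver basis is given, together with attainable upper bounds on any number $k$ of objectives of arbitrary signs. We find in polynomial time a feasible point whose distance to the ideal value of each of these objectives is $O(\log k)$ times the distance allowed by its bound, and which loses nothing in one further objective. No factor $O(\log^{1-\theta}k)$ with $\theta>0$ is possible unless NP has quasi-polynomial algorithms.

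For fixed $k$ and $\varepsilon$ we approximate the whole outcome set in polynomial time, from above and from below, again with no loss in one further objective. Given the Graver basis, the error is $\varepsilon$ times the range of each objective. When the $k$ objectives are nonnegative we obtain relative error $\varepsilon$ over any finite set of nonnegative integer points given with a universal test set and a linear optimization oracle. This includes the $0/1$ problems with known edge directions. In this oracle setting the exponent of $N$ is $O(\varepsilon^{-1}\log\varepsilon^{-1})$, and $\Omega(\varepsilon^{-1})$ is necessary.
\end{abstract}

\maketitle

\section{Introduction}

Optimization under several criteria goes back to the work of Edgeworth and Pareto in economics, and it is now a standard model in planning, transportation and finance (see \cite{ehrgott}). The criteria usually conflict, so one looks for the Pareto-optimal solutions, those that cannot be improved in one objective without a loss in another. We are concerned with multiobjective integer linear programs (MOILP). For them, weighted sums of the objectives yield only the supported solutions, and finding the others is NP-hard even when every single-objective problem is easy.

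When the numbers of variables and objectives are fixed, the Pareto-optimal set can be encoded in polynomial time \cite{dhk}. In variable dimension one has to approximate. Papadimitriou and Yannakakis \cite{py} give approximation schemes for a fixed number of objectives in combinatorial problems whose exact-value version is pseudopolynomial. Schemes that are exact in one objective are known for spanning trees, matroids and some other structures \cite{rg,grsz,herzel}, and additive schemes for block-structured programs appear in \cite{brinkop}. If the number $k$ of objectives is not fixed, a weighted sum gives the factor $k$ for the min-max and min-max regret criteria \cite{abv}. Factors $O(\log k/\log\log k)$ are known for the min-max criterion with nonnegative costs over matroids and selection problems \cite{cvz,kkz}.

The algebraic approach to integer programming rests on test sets \cite{graver,ct,thomas}. The Graver basis of the constraint matrix is a test set for all costs and right-hand sides. Once it is given, linear and separable convex minimization are polynomial \cite{how}, as is the maximization of a convex function of a fixed number of linear forms \cite{dhorw}. Onn and Rothblum \cite{or} proved the last statement for all $0/1$ problems with known edge directions. These maximization algorithms visit only the vertices of the convex hull of the outcomes. Minimizing a convex function of a single linear form is already NP-hard given the Graver basis \cite{lorw}. The known exact method for it uses the Graver basis of a larger matrix that contains the cost rows \cite{onn}.

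Blanco and Puerto \cite{bp} brought test sets to MOILP through test families and partial Gr\"obner bases, which depend on the cost matrix. They observed that the number of objectives had a moderate effect on their computations, and they proposed truncated bases as a heuristic. This raises two questions. How much of the Pareto-optimal set can be recovered from moves that are fixed before the objectives are known? And how does the answer depend on the number of objectives?

The contribution of this paper is to answer both questions, with nearly matching lower bounds. The feasible set $X$ is finite. There is one objective $c^0$, of arbitrary sign, in which no loss is allowed, and there are $k$ other objectives, the rows of a matrix $C$. We write $r(x)$ for the difference between $Cx$ and the ideal point, and $N$ for the size of the given test set.
\begin{enumerate}
\item \emph{Any number of objectives, of any sign} (Theorem \ref{th:many}). Given the Graver basis and a vector $t$ such that $r(x^*)\le t$ for some $x^*\in X$, we find in polynomial time $x\in X$ with $r(x)\le O(\log k)\,t$ and $c^0x\le c^0x^*$ for all such $x^*$. By a known hardness result, the factor cannot be $O(\log^{1-\theta}k)$, $\theta>0$, unless NP has quasi-polynomial algorithms (Theorem \ref{th:hard}).
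\item \emph{The whole outcome set, for fixed $k$ and any sign} (Theorem \ref{th:range}). Given the Graver basis, a polynomial-time approximation scheme matches every feasible point, dominated or not, up to $\varepsilon$ times the range of each row of $C$.
\item \emph{Arbitrary test sets, for fixed $k$ and $C\ge0$} (Theorem \ref{th:relative}). The same holds with relative error $\varepsilon$, for any $X\subseteq\N^n$ given with a universal test set and a linear optimization oracle. No constraint matrix is needed. The exponent of $N$ is $O(\varepsilon^{-1}\log\varepsilon^{-1})$, and in this oracle model it must be $\Omega(\varepsilon^{-1})$ (Theorem \ref{th:lower}).
\end{enumerate}
In (2) and (3) the error is two-sided. Hence the objectives may be minimized, maximized or steered to a goal, and nonconvex functions of them can be approximately optimized. In particular, (3) takes the framework of Onn and Rothblum from the vertices of the outcome polytope to all outcomes.

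A test set may be exponentially large. For $n$-fold programs with fixed blocks, such as three-way transportation problems with two sides fixed, the Graver basis is computable in polynomial time \cite{nfold}. There our algorithms are polynomial in the usual sense, with all data in binary and no block structure required of the objectives.

The rest of the paper is arranged as follows. Section \ref{sect1} fixes the notation and the notion of universal test set. Section \ref{sect2} treats an arbitrary number of objectives. Section \ref{sect3} contains the two approximation schemes, and Section \ref{sect4} the lower bounds. No result of \cite{bp} is used in the proofs.

\section{The problem and its test sets}
\label{sect1}

We consider the program
\begin{equation}\label{moilp}
\min\ (c^0x,\,c^1x,\ldots,c^kx)\qquad\text{s.t.}\qquad x\in X,
\end{equation}
where $c^0,\ldots,c^k\in\Z^n$ and $X\subseteq\N^n$ is finite and nonempty. The matrix with rows $c^1,\ldots,c^k$ is denoted by $C$. We call $X$ a \emph{fiber} if $X=\{x\in\N^n: Ax=b\}$ for an integer matrix $A$ and an integer vector $b$. The \emph{ideal point} $z$ and the \emph{regret} of $x\in X$ are
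$$
z_i=\min_{x\in X}c^ix\quad(i=1,\ldots,k),\qquad r(x)=Cx-z\ge0 .
$$
Inequalities between vectors, the absolute value $|v|$ and the negative part $v^-$ are taken componentwise. A \emph{box} is a set $\{x\in\R^n:\ell\le x\le u\}$ with $\ell,u\in\Z^n$. The binary length of the input, test set included, is denoted by $L$.

A sum of vectors is \emph{conformal} if all the summands lie in one closed orthant. The \emph{Graver basis} $\grob(A)$ consists of the nonzero vectors of $Ker(A)\cap\Z^n$ that are not conformal sums of two such vectors. It is finite and symmetric. We use three facts about a fiber $X$ (see \cite{onn}).
\begin{itemize}
\item[(F1)] If $x,x^*\in X$ and $x^*-x=\sum_jh_j$ is a conformal sum in $Ker(A)\cap\Z^n$, then every point $x+\sum_{j\in J}h_j$ lies componentwise between $x$ and $x^*$, and hence in $X$.
\item[(F2)] For $x,x^*\in X$, the vector $x^*-x$ is a conformal sum of at most $2n$ positive integer multiples of elements of $\grob(A)$. This is the integer Carath\'eodory theorem \cite{cfs}.
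\item[(F3)] Given $\grob(A)$ and a box $B$, one can minimize a linear function over $X\cap B$, or find that this set is empty, in polynomial time \cite{how}.
\end{itemize}

\begin{defi}[Universal test set]\label{def:uts}
A finite set $\grob\subseteq\Z^n\setminus\{0\}$ is a \emph{universal test set} for $X$ if the following holds for every box $B$ and every $c\in\R^n$. Whenever $x\in X\cap B$ does not minimize $c$ over $X\cap B$, there is $g\in\grob$ with $x+g\in X\cap B$ and $cg<0$. We put $N=\max\{2,|\grob|\}$.
\end{defi}

A \emph{linear optimization oracle} for $X$ receives a box $B$ and $c\in\Z^n$. It returns a minimizer of $c$ over $X\cap B$ or reports that there is none. When $X$ is given in this way, the input also contains an integer $U$ with $X\subseteq[0,U]^n$.

\begin{ej}\label{ej:sets}
By (F1)--(F3), $\grob(A)$ is a universal test set for every fiber of $A$, and it provides the oracle. Now let $X\subseteq\{0,1\}^n$. Then $X\cap B$ is the vertex set of a face of $\conv X$, so any set that contains the differences of adjacent vertices of $\conv X$ is a universal test set. These are the edge-guaranteed families of \cite{or}. For them, the oracle can be simulated in polynomial time from one feasible point and a membership test \cite[Lemmas 2.7 and 2.8]{or}, the box being enforced by large costs.
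\end{ej}

The next example shows that no finite set of moves can detect dominance exactly for all costs.

\begin{ej}
Let $A=(1\ 1\ 1)$ and $b=q\ge2$, and take the two objectives $(0,q,1)$ and $(2q,0,2q-1)$. The only point that dominates $(0,0,q)$ is $(q-1,1,0)$. Thus the improving move has unbounded length as $q$ grows, whereas $\grob(A)$ consists of the six differences of unit vectors.
\end{ej}

\section{Graver bases and an arbitrary number of objectives}
\label{sect2}

In this section $X$ is a fiber, $k$ is part of the input and $p=\max\{3,\lceil\log_2k\rceil\}$. For a vector $t>0$ we put
$$
y(x)=\big(r_1(x)/t_1,\ldots,r_k(x)/t_k\big),\qquad \Phi_t(x)=\|y(x)\|_p^p .
$$
This potential, and the convexity estimate below, are borrowed from load balancing \cite{awerbuch,caragiannis}, where the loads are nonnegative. Here (F1) takes the place of nonnegativity.

\begin{lemma}\label{lem:potential}
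Let $x,x^*\in X$ with $r(x^*)\le t$, and let $x^*-x=\sum_jh_j$ be a conformal sum in $Ker(A)\cap\Z^n$. Then $Ch_j\le t$ for all $j$. Moreover, $\Sigma=\sum_j\big(\Phi_t(x+h_j)-\Phi_t(x)\big)$ satisfies
$$
\Sigma\le(4p+2)^p-\tfrac13\Phi_t(x),\qquad\text{and}\qquad \Sigma\le-\tfrac13\Phi_t(x)\quad\text{if }\|y(x)\|_p\ge4p .
$$
\end{lemma}

\begin{proof}
Fix $i$ and write $a=y_i(x)$, $a^*=y_i(x^*)$ and $v_j=c^ih_j/t_i$. Let $v_+$ be the sum of the positive $v_j$ and $-v_-$ the sum of the negative ones. By (F1), adding to $x$ the $h_j$ with $v_j<0$ gives a feasible point. Its regret is nonnegative, so
$$
a-v_-=a^*-v_+\ge0 .
$$
In particular $v_j\le v_+\le a^*\le1$, which is the first claim.

The functions $s\mapsto(a+s)^p-a^p$ on $[0,\infty)$ and $s\mapsto(a-s)^p-a^p$ on $[0,a]$ are convex and vanish at $0$, so they are superadditive. Therefore
$$
\sum_j\big((a+v_j)^p-a^p\big)\le(a+v_+)^p+(a^*-v_+)^p-2a^p\le(a+a^*)^p-2a^p .
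$$
We sum over $i$ and use the triangle inequality together with $\|y(x^*)\|_p\le k^{1/p}\le2$. This gives
$$
\Sigma\le\big(\|y(x)\|_p+2\big)^p-2\Phi_t(x).
$$
If $\|y(x)\|_p\ge4p$, the first term is at most $e^{1/2}\Phi_t(x)\le\frac53\Phi_t(x)$. Otherwise it is at most $(4p+2)^p$.
\end{proof}

The lemma already gives a guarantee for searches that keep a list of incumbents, apply moves and discard dominated points, as in \cite{bp} or in Pareto local search \cite{pcs}. We call a nonempty set $S\subseteq X$ \emph{closed} if, whenever $x\in S$, $g\in\grob(A)$ and $x+g\in X$, some $x'\in S$ satisfies $Cx'\le C(x+g)$.

\begin{corollary}
If $S$ is closed, then for every $x^*\in X$ there is $x\in S$ with $r(x)\le4p\,r(x^*)$.
\end{corollary}

\begin{proof}
Take $t_i=r_i(x^*)+1/(4p)$, and let $x$ minimize $\Phi_t$ over $S$. Since $S$ is closed and $\Phi_t$ is nondecreasing in $Cx$, no feasible Graver move at $x$ decreases $\Phi_t$. Writing $x^*-x$ as a conformal sum of Graver elements, we get $\Sigma\ge0$, and hence $\|y(x)\|_p<4p$. So $r_i(x)<4p\,r_i(x^*)+1$, and regrets are integers.
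\end{proof}

Closed sets may be very large, and they take no account of $c^0$. We now describe a descent that runs in polynomial time and is exact in $c^0$. It applies Dinkelbach's linearization \cite{dinkelbach} to a ratio of cost and potential. We state it for a general potential because it is needed again in Section \ref{sect3}.

Let $X$ be a fiber, possibly restricted by lower bounds $x\ge\ell$, and allow $C$ to be rational. Let $\Phi$ be convex and nonnegative on $\conv X$, with rational values on $X$ computable in polynomial time. Let $Q\subseteq\R^k$ be a product of closed intervals that contain $0$ and have rational or infinite ends. Finally, let $M>0$ be rational and let $m$ be a positive integer.

A \emph{step at} $x\in X$ is either $0$ or a vector $h=\alpha g$ with $\alpha\in\N$, $g\in\grob(A)$, $x+h\in X$ and $Ch\in Q$. We call $x^*\in X$ \emph{attracting} if, for every $x\in X$, the vector $x^*-x$ is a sum of at most $m$ steps $h_j$ at $x$ such that
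\begin{equation}\label{attract}
\sum_j\big(\Phi(x+h_j)-\Phi(x)\big)\le\frac M6-\frac{\Phi(x)}3 .
\end{equation}

\begin{algo}[Descent with one exact objective]\label{alg:descent}\
\begin{description}
\item[\textsc{Step 1}] Find $x\in X$. While $\Phi(x)\ge M$, choose a step $h$ that minimizes $\Phi(x+h)$. Fail if $\Phi(x+h)>(1-\frac1{6m})\Phi(x)$, and otherwise replace $x$ by $x+h$.
\item[\textsc{Step 2}] The \emph{trial} for an integer $\kappa$ starts from the point found in Step 1. While $c^0x>\kappa$, put $\mu=(c^0x-\kappa)/(M-\Phi(x))$ and choose a step $h$ that minimizes
$$c^0h+\mu\big(\Phi(x+h)-\Phi(x)\big).$$
Reject $\kappa$ if this minimum exceeds $-\mu M/(6m)$, and otherwise replace $x$ by $x+h$. Accept $\kappa$ when $c^0x\le\kappa$.
\item[\textsc{Step 3}] By bisection between $\min_Xc^0-1$ and $\max_Xc^0$, find an accepted $\kappa$ such that $\kappa-1$ is rejected. Return the last point of its trial.
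\end{description}
\end{algo}

\begin{lemma}\label{lem:descent}
Algorithm \ref{alg:descent} runs in time polynomial in $m$ and the input length. Any point that it returns has the form $x+h$, where $\Phi(x)<M$ and $h$ is a step at $x$. If $x^*$ is attracting, the algorithm does not fail, and the returned point has $c^0$-value at most $c^0x^*$.
\end{lemma}

\begin{proof}
For each $g\in\grob(A)$ the admissible $\alpha$ form an interval, on which the function to be minimized is convex. So a best step is found by bisection. Step 1 decreases $\Phi$ geometrically and therefore ends after polynomially many iterations.

Consider an iteration of a trial, with $u=c^0x-\kappa\ge1$ and $d=M-\Phi(x)>0$. Let $u'$ and $d'$ be the values after the move. Since $u=\mu d$, the move satisfies
$$
u'-\mu d'\le-\frac{\mu M}{6m}.
$$
If $u'\le0$, the trial ends one step away from a point with $\Phi<M$. If $u'>0$, then $0<d'\le M$ and $u'/d'\le(1-\frac1{6m})\mu$. Thus $\Phi<M$ holds while the trial goes on, and $\mu$ decreases geometrically. The first $\mu$ has polynomial length and $\mu\ge1/M$ throughout, so the trial is polynomial. The lower end in Step 3 is rejected and the upper end is accepted, so the bisection is well defined.

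Let $x^*$ be attracting. If $\Phi(x)\ge M$, the right-hand side of \eqref{attract} is at most $-\Phi(x)/6$, so Step 1 does not fail. In a trial with $\kappa\ge c^0x^*$ we have $\sum_jc^0h_j\le-u=-\mu(M-\Phi(x))$. Hence
$$
\sum_j\Big(c^0h_j+\mu\big(\Phi(x+h_j)-\Phi(x)\big)\Big)\le\mu\Big(\frac23\Phi(x)-\frac56M\Big)\le-\frac{\mu M}6,
$$
and one of the at most $m$ terms passes the test. So every $\kappa\ge c^0x^*$ is accepted, and Step 3 ends with $\kappa\le c^0x^*$.
\end{proof}

We can now prove the first main result.

\begin{theo}\label{th:many}
Let $X$ be a finite nonempty fiber. There is a polynomial-time algorithm that, given $A$, $b$, $\grob(A)$, $c^0\in\Z^n$, $C\in\Z^{k\times n}$ and $t\in\N^k$, either correctly reports that no $x^*\in X$ has $r(x^*)\le t$, or returns $x\in X$ such that
$$
r(x)\le(8p+5)\,t\qquad\text{and}\qquad c^0x\le c^0x^*\ \text{ for all }x^*\in X\text{ with }r(x^*)\le t .
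$$
\end{theo}

\begin{proof}
Compute $z$ by (F3) and put $t'_i=t_i+1/(8p+6)$. Run Algorithm \ref{alg:descent} with
$$
\Phi=\Phi_{t'},\qquad Q=\{v:v\le t'\},\qquad M=6(4p+2)^p,\qquad m=2n .
$$
By (F2) and Lemma \ref{lem:potential}, every $x^*$ with $r(x^*)\le t$ is attracting. So a failure shows that there is no such point, and otherwise Lemma \ref{lem:descent} gives the inequality for $c^0$. Since $6^{1/p}\le2$, a point with $\Phi<M$ has regret at most $(8p+4)t'$. One more step adds at most $t'$. Hence $r_i(x)<(8p+5)t_i+1$, and regrets are integers.
\end{proof}

\begin{remark}
Taking all $t_i$ equal and bisecting on their value gives a polynomial $O(\log k)$-approximation for min-max regret with $k$ scenarios, on every bounded program whose Graver basis is given.
\end{remark}

\section{Test sets and the outcome set}
\label{sect3}

For a fixed number of objectives we can approximate all outcomes to any precision. Throughout this section $0<\varepsilon\le1$ is rational. We begin with fibers, where the signs of the objectives are again irrelevant.

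\begin{theo}\label{th:range}
Let $X$ be a finite nonempty fiber, let $c^0\in\Z^n$ and $C\in\Z^{k\times n}$, and put $R_i=\max_Xc^i-\min_Xc^i$. Given $\grob(A)$, one can compute in time $N^{O(k^2/\varepsilon^2)}L^{O(1)}$ a set $S\subseteq X$ such that for every $x^*\in X$ there is $x\in S$ with
$$
c^0x\le c^0x^*\qquad\text{and}\qquad|c^ix-c^ix^*|\le\varepsilon R_i\quad(i=1,\ldots,k).
$$
\end{theo}

\begin{proof}
Delete the rows with $R_i=0$ and scale the others so that $R_i=1$. (If no row is left, use (F3).) Put $\eta=1/\lceil6\sqrt k/\varepsilon\rceil$, $\delta=\eta^2$ and $X_\ell=\{x\in X:x\ge\ell\}$.

Fix $x^*\in X$ and start with $\ell=0$. As long as some $g\in\grob(A)$ has $x^*+g\ge\ell$ and $\|Cg\|_\infty>\delta$, replace $\ell$ by $\ell+g^-$. This keeps $x^*$ in $X_\ell$. Both $X_{\ell+g^-}$ and its translate by $g$ are contained in $X_\ell$. Hence the range of some objective drops by more than $\delta$, and no range grows. The process therefore stops at a vector $\ell$ that is a sum of at most $k/\delta$ vectors $g^-$.

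Choose $y\in z+\{0,\eta,2\eta,\ldots,1\}^k$ with $\|Cx^*-y\|_\infty\le\eta$. We claim that $x^*$ is attracting in $X_\ell$ for
$$
\Phi(x)=\|Cx-y\|_2^2,\qquad Q=[-\delta,\delta]^k,\qquad M=12k\delta,\qquad m=2n+2k/\delta .
$$
Let $x\in X_\ell$ and decompose $x^*-x$ by (F2). Each Graver element $g$ that occurs has $x^*-g\in X_\ell$, so $\|Cg\|_\infty\le\delta$. Cut each of the multiples into steps, all but at most one of which satisfy $\|Ch\|_\infty>\delta/2$, and let $h_j$ be the resulting steps.

For each $i$, the sum $\sum_j|c^ih_j|$ is the difference of the values of $c^i$ at two partial sums. By (F1) it is at most $1$. So there are at most $m$ steps, and $\sum_j\|Ch_j\|_2^2\le k\delta$. Consequently
\begin{align*}
\sum_j\big(\Phi(x+h_j)-\Phi(x)\big)&=2\langle Cx-y,\,Cx^*-Cx\rangle+\sum_j\|Ch_j\|_2^2\\
&\le\Phi(x^*)-\Phi(x)+k\delta\ \le\ 2k\delta-\Phi(x),
\end{align*}
which implies \eqref{attract}.

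By Lemma \ref{lem:descent}, Algorithm \ref{alg:descent} returns $x$ with $c^0x\le c^0x^*$ and
$$
\|Cx-Cx^*\|_\infty\le\sqrt M+\delta+\eta\le6\sqrt k\,\eta\le\varepsilon .
$$
To obtain $S$, run it for all of the at most $(N+1)^{k/\delta}$ vectors $\ell$ with $X_\ell\neq\emptyset$ and all grid points $y$.
\end{proof}

This proof has two limitations. The range of an objective can be far larger than its value at $x^*$. Also, the translation argument needs a move that is feasible at one point to be feasible wherever it respects the bounds, which is true for fibers but not for the other sets of Example \ref{ej:sets}. We overcome both, for $C\ge0$, by removing all heavy test vectors at once. The tool is the following covering lemma, which holds for any set of vectors.

Its proof uses a greedy selection as in \cite{kw}, and it combines pairwise independence with expander walks as in \cite{llsz}. Below, the \emph{eigenvalue} of a regular multigraph is the largest absolute value of a nontrivial eigenvalue of its random walk. We need two known facts.
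\begin{itemize}
\item[(E1)] For all $P\ge2$ and $0<\lambda\le1/2$ there is an explicit regular multigraph on $(\Z/P\Z)^2$ of degree $\lambda^{-O(1)}$ and eigenvalue at most $\lambda$. One may take a power of the Margulis--Gabber--Galil graph \cite[Section 8]{hlw}.
\item[(E2)] In such a graph, a random walk of $T$ steps with a uniform starting point stays in a vertex set of density $\beta>6\lambda$ with probability between $\beta(\beta-2\lambda)^T$ and $\beta(\beta+2\lambda)^T$ (\cite{afwz}; see \cite[Section 3]{hlw}).
\end{itemize}

\begin{lemma}[Covering lemma]\label{lem:cover}
Let $w\in\Q^n$ be nonnegative, let $D\ge2$ and $U\ge0$ be integers, and put $\delta=1/D$. Let $H$ be a set of at most $N$ vectors $g\in\Z^n$ with $w|g|>\delta$. In time $N^{O(D\log D)}$ times a polynomial in the input length, one can list boxes such that:
\begin{enumerate}
\item every integer point $x\in[0,U]^n$ with $wx\le1$ lies in one of the boxes;
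\item no box contains two points whose difference is in $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $H=\emptyset$, take the box $[0,U]^n$. Otherwise let $E$ be the set of pairs $(j,a)$, where $1\le j\le n$ and $a\in\{1,2,4,\ldots\}$ is at most $\max_{g\in H}\|g\|_\infty$. Give $(j,a)$ the weight $\omega(j,a)=\min\{w_ja,\delta\}$.

Let $g\in H$. The powers of two that are at most $|g_j|$ add up to at least $|g_j|$. So the pairs $(j,a)$ with $a\le|g_j|$ have total weight at least $\delta$. Choose a set $F_g$ of such pairs with $\delta\le\omega(F_g)\le2\delta$. For $R\subseteq E$ and $q:R\to\N$ define
$$
B(R,q)=\{x\in[0,U]^n:\ a\,q(j,a)\le x_j\le a\,q(j,a)+a-1\ \text{ for all }(j,a)\in R\}.
$$
If $R$ meets every $F_g$, this box has property (2). It contains an integer point $x\in[0,U]^n$ if $q$ agrees on $R$ with $q_x(j,a)=\lfloor x_j/a\rfloor$. We fix $x$ as in (1) and show that a suitable $R$, together with the values of $q_x$ on it, belongs to a short list that does not depend on $x$.

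\smallskip
\emph{Step 1: locating the nonzero values.} For an integer $K\ge1$ let $E_K=\{e\in E:q_x(e)\ge K\}$. A pair $(j,a)$ is in $E_K$ when $a\le x_j/K$, so $\omega(E_K)\le2wx/K\le2/K$.

Start with $V=\emptyset$, and add $F_g$ to $V$ as long as some $g$ has $\omega((F_g\cap E_1)\setminus V)>\delta/4$. Since $\omega(E_1)\le2$, the final $V$ is a union of at most $8D$ sets $F_g$. Hence $\omega(V)\le16$. Put $Z=(E_1\setminus V)\cup E_{8D}$, which is a subset of $E_1$. As $\omega(E_{8D})\le\delta/4$, every $g\in H$ satisfies
\begin{equation}\label{weights}
\omega(F_g\setminus Z)\ge\delta/2,\qquad\omega(Z\cup V\cup F_g)\le19 .
\end{equation}
Outside $Z$, the function $q_x$ is less than $8D$, and it vanishes off $V$. It remains to find a set $R$ that avoids $Z$, meets every $F_g$ and has few elements in $V$.

\smallskip
\emph{Step 2: one sample.} Take a prime $P$ between $160D|E|$ and $320D|E|$, and regard $E$ as a subset of $\Z/P\Z$. For $\sigma\in\Omega=(\Z/P\Z)^2$, let $R_\sigma$ be the set of those $e\in E$ for which the least nonnegative residue of $\sigma_1e+\sigma_2$ is less than $\lfloor P\omega(e)/40\rfloor$. For uniform $\sigma$ the events $e\in R_\sigma$ are pairwise independent, with probabilities $\pi_e$ between $\omega(e)/40-1/P$ and $\omega(e)/40$. By \eqref{weights},
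$$
\sum_{e\in F_g\setminus Z}\pi_e\ge\frac\delta{160},\qquad\sum_{e\in Z\cup V\cup F_g}\pi_e<\frac12 .
$$
Define
$$
\Omega_0=\{\sigma:\ R_\sigma\cap Z=\emptyset,\ |R_\sigma\cap V|\le1\},\qquad
\Omega_g=\{\sigma\in\Omega_0:\ R_\sigma\cap F_g=\emptyset\}.
$$
Their densities $\beta$ and $\beta_g$ are at least $1/2$. For $e\in F_g\setminus Z$, the event $R_\sigma\cap(Z\cup V\cup F_g)=\{e\}$ has probability at least $\pi_e/2$, by pairwise independence. These events are disjoint and contained in $\Omega_0\setminus\Omega_g$. Hence $\beta-\beta_g\ge\gamma$, where $\gamma=\delta/320$.

\smallskip
\emph{Step 3: a walk of samples.} Take the graph of (E1) on $\Omega$ with $\lambda=\gamma/8$, and let $T=640D\lceil\log_2N\rceil$. By (E2), the probability that a walk of $T$ steps stays in $\Omega_g$, divided by the probability that it stays in $\Omega_0$, is at most
$$
\Big(\frac{\beta-\gamma+2\lambda}{\beta-2\lambda}\Big)^T\le\Big(1-\frac\gamma2\Big)^T<\frac1N .
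$$
So some walk $\sigma^0,\ldots,\sigma^T$ stays in $\Omega_0$ and is not contained in any $\Omega_g$. The set $R=R_{\sigma^0}\cup\cdots\cup R_{\sigma^T}$ avoids $Z$, meets every $F_g$ and satisfies $|R\cap V|\le T+1$.

\smallskip
\emph{Step 4: the list.} Run through all unions $V$ of at most $8D$ sets $F_g$ and all walks of $T$ steps. Keep the cases in which $R$ meets every $F_g$ and $|R\cap V|\le T+1$. For each of them, list the nonempty boxes $B(R,q)$ such that $q<8D$ and $q$ vanishes on $R\setminus V$. Every listed box satisfies (2), and by Steps 1--3 one of them contains $x$. The number of cases is at most
$$
(N+1)^{8D}\cdot P^2D^{O(T)}\cdot(8D)^{T+1}=N^{O(D\log D)}\,|E|^2,
$$
and $|E|$ is polynomial in the input length.
\end{proof}

Inside each box we shall solve a linear program and round an optimal vertex, as is done for matroids in \cite{grsz}. The next lemma supplies the rounding for an arbitrary test set.

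\begin{lemma}\label{lem:round}
Let $\grob$ be a universal test set for $X$, let $B$ be a box and put $Y=X\cap B$. Suppose that $\bar x$ lies on a face $F$ of $\conv Y$ with $\dim F\le k$. Then there are $g_1,\ldots,g_s\in\grob\cap(Y-Y)$, with $s\le k^2$, such that
$$
\bar x\in\conv\{x\in Y:\ |x-\bar x|\le|g_1|+\cdots+|g_s|\}.
$$
\end{lemma}

\begin{proof}
Among the representations $\bar x=\sum_x\theta_xx$ as a convex combination of points of $Y\cap F$, take a basic one that minimizes $\sum_x\theta_x\|x\|_2^2$. It uses points $x^0,\ldots,x^d$ with $d\le k$. By linear programming duality, these points minimize over $Y\cap F$ a function $\varphi(x)=\|x\|_2^2+ax$. Add to $a$ a large multiple of a linear form whose set of minimizers over $\conv Y$ is $F$. Then the set $W$ of minimizers of $\varphi$ over all of $Y$ satisfies $x^0,\ldots,x^d\in W\subseteq F$.

We claim that for distinct $x,x'\in W$ there is $g\in\grob$ with $x+g\in W$ and $g_j\in\{0,x'_j-x_j\}$ for all $j$. Let $B'\subseteq B$ be the smallest box containing $x$ and $x'$. The function
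$$
\psi(u)=\varphi(u)-\sum_j(u_j-x_j)(u_j-x'_j)
$$
is affine, and for $u\in X\cap B'$ we have
\begin{equation}\label{chord}
\psi(u)\ge\varphi(u)\ge\varphi(x)=\psi(x)=\psi(x').
\end{equation}
For $\eta>0$, the point $x$ does not minimize $\psi(u)-\eta\langle x'-x,u\rangle$ over $X\cap B'$, because $x'$ is better. By Definition \ref{def:uts}, some $x+g\in X\cap B'$ with $g\in\grob$ is better too. As $X$ is finite, for small $\eta$ this forces $\psi(x+g)=\psi(x)$. So \eqref{chord} holds with equality at $u=x+g$, which proves the claim.

Applying the claim repeatedly, we write $x'-x$ as a sum of elements of $\grob\cap(W-W)$ with disjoint supports. They are linearly independent and parallel to $F$, so there are at most $k$ of them. Let $g_1,\ldots,g_s$ be all the summands obtained for $x^1-x^0,\ldots,x^d-x^0$, with repetitions. Each $x^i-\bar x$ is a combination of these $d$ differences with coefficients in $[-1,1]$. Hence $|x^i-\bar x|\le|g_1|+\cdots+|g_s|$.
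\end{proof}

The two lemmas lead to the following algorithm. In it, $C\ge0$, $\eta=1/\lceil3/\varepsilon\rceil$, $D=k^3/\eta$ and $\delta=1/D$.

\begin{algo}[Approximation of the outcome set]\label{alg:outcome}
Carry out the steps below for every $y\in\Q^k$ in which each $y_i$ is $0$ or a power $(1+\eta)^s$, $s\in\N$, not exceeding $(1+\eta)U\|c^i\|_1$.
\begin{description}
\item[\textsc{Step 1}] Put $w=\frac1k\sum_{i:\,y_i>0}c^i/y_i$ and $H=\{g\in\grob:w|g|>\delta\}$. List the boxes of Lemma \ref{lem:cover}. In each box impose $x_j=0$ whenever $c^i_j>0$ for some $i$ with $y_i=0$.
\item[\textsc{Step 2}] For each box $B$, find a vertex $\bar x$ that minimizes $c^0$ over the polytope
$$\Pi_B=\{x\in\conv(X\cap B):\ (1-\eta)y\le Cx\le y\}.$$
Discard $B$ if $\Pi_B$ is empty.
\item[\textsc{Step 3}] For each sum $v$ of at most $k^2$ vectors $|g|$ with $g\in\grob\setminus H$, add to $S$ a minimizer of $c^0$ over $\{x\in X\cap B:|x-\bar x|\le v\}$, if this set is nonempty.
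\end{description}
\end{algo}

\begin{theo}\label{th:relative}
Let $X\subseteq\N^n$ be a finite nonempty set, given with a universal test set and a linear optimization oracle. Let $c^0\in\Z^n$ and $C\in\N^{k\times n}$. Algorithm \ref{alg:outcome} computes, in deterministic oracle time $N^{O(k^3\varepsilon^{-1}\log(2k/\varepsilon))}L^{O(k)}$, a set $S\subseteq X$ such that for every $x^*\in X$ there is $x\in S$ with
$$
c^0x\le c^0x^*\qquad\text{and}\qquad(1-\varepsilon)\,Cx^*\le Cx\le(1+\varepsilon)\,Cx^* .
$$
\end{theo}

\begin{proof}
There are $O(L/\eta)^k$ vectors $y$. For each of them, Lemma \ref{lem:cover} bounds the number of boxes and the time needed to list them. The equivalence of optimization and separation \cite[Chapter 6]{gls} turns the oracle into a separation routine for $\conv(X\cap B)$, hence for $\Pi_B$, and then yields an optimal vertex in oracle-polynomial time. Step 3 makes at most $(N+1)^{k^2}$ oracle calls per box. This gives the running time.

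Fix $x^*\in X$. Since $Cx^*\in\N^k$, one of the vectors $y$ satisfies $Cx^*\le y\le(1+\eta)Cx^*$. For this $y$ we have $wx^*\le1$, so $x^*$ lies in a box $B$ of Step 1. Then $x^*\in\Pi_B$, and so $c^0\bar x\le c^0x^*$.

The smallest face of $\conv(X\cap B)$ that contains $\bar x$ has dimension at most $k$. Otherwise $\bar x$ could be moved both ways inside that face along a direction in $Ker(C)$, and it would not be a vertex of $\Pi_B$. So Lemma \ref{lem:round} applies. Its vectors $g_1,\ldots,g_s$ are differences of points of $B$, and therefore none of them is in $H$. Hence $v=|g_1|+\cdots+|g_s|$ is tried in Step 3.

The point $\bar x$ lies in the convex hull of the set over which we then minimize. So the minimizer $x$ exists, and $c^0x\le c^0\bar x$. If $y_i=0$, then $c^ix=0=c^ix^*$. If $y_i>0$, then
$$
|c^ix-c^i\bar x|\le c^iv\le k\,y_i\,wv\le k^3\delta\,y_i=\eta\,y_i .
$$
Therefore $(1-2\eta)Cx^*\le Cx\le(1+\eta)^2Cx^*$, and the result follows from $3\eta\le\varepsilon$.
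\end{proof}

\begin{remark}
One set $S$ is an approximate Pareto set for every choice of minimization or maximization of $c^1,\ldots,c^k$. More generally, let $f\ge0$ be a function for which a relative change of at most $\varepsilon$ in each argument causes a relative change $O(\varepsilon)$ in the value. Then $S$ contains a minimizer and a maximizer of $f(Cx)$ over $X$, up to a factor $1\pm O(\varepsilon)$. This covers products and sums of ratios of the objectives, with no convexity or monotonicity assumed.
\end{remark}

\section{Computational limits}
\label{sect4}

We first compare Theorem \ref{th:many} with a known lower bound. In the min-max representatives selection problem, one picks an item from each of several disjoint groups so as to minimize the largest of $k$ nonnegative costs. Kasperski, Kurpisz and Zieli\'nski \cite{kkz} proved that it has no polynomial $O(\log^{1-\theta}k)$-approximation for any $\theta>0$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$.

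\begin{theo}\label{th:hard}
Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$, the factor $8p+5$ in Theorem \ref{th:many} cannot be replaced by $O(\log^{1-\theta}k)$ for any $\theta>0$, even if $c^0=0$ and $C\ge0$.
\end{theo}

\begin{proof}
The selections form a fiber whose Graver basis consists of the differences of two unit vectors in the same group. Suppose that Theorem \ref{th:many} holds with a factor $\rho\ge1$. For an integer $\kappa\ge\max_iz_i$, put $t_i=\kappa-z_i$. The algorithm either shows that the optimal value exceeds $\kappa$, or returns $x$ with
$$
c^ix\le z_i+\rho(\kappa-z_i)\le\rho\kappa\qquad\text{for all }i.
$$
Bisection on $\kappa$ gives a $\rho$-approximation.
\end{proof}

Next we show that the dependence on $\varepsilon$ in the exponent of Theorem \ref{th:relative} is optimal up to the logarithm. As in the oracle lower bounds of \cite{low,dks}, we hide one feasible point.

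\begin{theo}\label{th:lower}
Let $1\le s<n$ and $\varepsilon<1/s$. Take $k=1$, $c^0=0$ and $c^1=(1,\ldots,1)$. There are sets $X\subseteq\{0,1\}^n$, with oracles and a common universal test set of size $N\le(2n)^3$, that have the following property. Any randomized algorithm that, on each of them, computes a set $S$ as in Theorem \ref{th:relative} with probability at least $1/2$ needs worst-case oracle time at least $\binom ns/(2N+2)$. In particular, the exponent of $N$ in Theorem \ref{th:relative} must be $\Omega(1/\varepsilon)$.
\end{theo}

\begin{proof}
Let $X_0=\{x\in\{0,1\}^n:c^1x\ne s\}$. For each $u\in\{0,1\}^n$ with $c^1u=s$, put $X_u=X_0\cup\{u\}$. Let $\grob$ be the set of nonzero vectors in $\{0,\pm1\}^n$ with at most three nonzero entries.

Suppose that $x,x'\in X_u$ differ in at least four coordinates. Let $h$ range over the restrictions of $x'-x$ to nonempty proper subsets of its support. Then $c^1h$ takes at least three values. These are $-1,0,1$ if $x'-x$ has entries of both signs, and otherwise $1,2,3$ or their negatives. So for some $h$ both $x+h$ and $x'-h$ lie in $X_0$. These two points differ from $x$ and $x'$ and have the same midpoint, so $x$ and $x'$ are not adjacent. By Example \ref{ej:sets}, $\grob$ is a universal test set for every $X_u$.

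Fix an oracle for $X_0$. Let the oracle for $X_u$ give the same answer whenever that answer is correct, and let it return $u$ otherwise. Consider a query with box $B$. If $X_0\cap B=\emptyset$, then $B$ contains at most one $0/1$ point, and the answer changes for at most one $u$. If the answer for $X_0$ is a point $x$ and it is wrong for $X_u$, then Definition \ref{def:uts} gives $u\in x+\grob$. So each answer changes for at most $N$ points $u$.

Since $\varepsilon s<1$, a correct output for $X_u$ must contain $u$. Suppose that the algorithm takes time at most $q$. Fix its random bits and run it for time $q$ with the oracle for $X_0$. At most $qN$ points $u$ change one of the answers, and at most $q$ points are output. For every other $u$ the algorithm fails on $X_u$. Averaging over $u$ and the random bits gives $q(N+1)\ge\frac12\binom ns$. For the last statement, take $s=\lceil1/\varepsilon\rceil-1$ and let $n$ grow.
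\end{proof}

Some questions are not settled here. The sets in Theorem \ref{th:lower} are given by an oracle and are not fibers. Thus the theorem does not exclude a fully polynomial scheme for fixed $k$ when a Graver basis is given. We also do not know whether the factor in Theorem \ref{th:many} can be lowered to $O(\log k/\log\log k)$. Finally, the two schemes of Section \ref{sect3} are complexity results with large exponents, and we have not implemented them. The algorithm of Theorem \ref{th:many} is much simpler: after a polynomial number of single-objective problems, it needs only line searches along Graver directions.

\end{document}
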